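# SHARP APERTURE DEPENDENCE OF A REGULARIZED SMOOTHING NEWTON METHOD FOR STRONGLY MONOTONE LINEAR CIRCULAR CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chi, Tao, Zhu and Duan solve circular cone complementarity problems by mapping each circular cone onto a second-order cone and applying a regularized inexact smoothing Newton method. We determine the worst-case cost of this approach for affine strongly monotone mappings of fixed conditioning. Let $\theta$ be the half-aperture and $\tau=\max\{\tan\theta,\cot\theta\}$. While the smoothing parameter is sufficiently small relative to the residual, the method halves the residual in $O(\tau^4)$ iterations, in every dimension. With admissible inexact steps, this order is attained by a projection problem on three cones. Exact steps do not lower the exponent: for each $\eta>0$, some problems with $O(\tau^4)$ cones and conditioning depending only on $\eta$ require $\Omega(\tau^{4-\eta})$ iterations. For a small initial smoothing parameter, the latter bound holds for all step sizes in $[0,1]$ that keep the residual within a fixed multiple of its initial value. If any other linear map onto the second-order cone may be used, the best possible exponent is $2$.

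**Key words:** *circular cone complementarity problem, smoothing Newton method, Fischer-Burmeister function, iteration complexity, lower bound*

**Mathematics Subject Classification:** *90C33, 90C60, 65K05*

## 1 Introduction

For $n\ge2$ and $\theta\in(0,\frac\pi2)$, the circular cone of half-aperture $\theta$ is
$$C^n_\theta=\{(x_0,\tilde x)\in R\times R^{n-1}:\ \|\tilde x\|\le x_0\tan\theta\},$$
and $K^n=C^n_{\pi/4}$ is the second-order cone (SOC). Let $\mathcal C$ be a product of $m$ circular cones and let $F(x)=Mx+q$. The linear circular cone complementarity problem (CCCP) asks for $x$ with
$$x\in\mathcal C,\quad F(x)\in\mathcal C^*,\quad\langle x,F(x)\rangle=0.\tag{1.1}$$

Let $K$ be the corresponding product of SOCs. We call a block diagonal matrix $G$ with $G\mathcal C=K$ a *reduction*. It transforms (1.1) into
$$x\in K,\quad s=\tilde F(x):=G^{-T}F(G^{-1}x)\in K,\quad\langle x,s\rangle=0.\tag{1.2}$$
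The standard reduction $T$ has blocks $\mathrm{diag}(\tan\theta,1,\dots,1)$ [17]. Chi, Tao, Zhu and Duan [4] solve (1.2), with $G=T$, by a regularized inexact method of Qi-Sun-Zhou type [14]. For monotone $F$ they prove global convergence, and local quadratic convergence under a nonsingularity assumption. Their theorems do not distinguish between apertures and give no global iteration bound.

Such bounds are known for other smoothing methods. Hotta, Inaba and Yoshise [11] and Burke and Xu [2] treat linear complementarity problems on the orthant. Dai, Diao, Liu and Zhang [5] recently obtained a polynomial path-following method for symmetric cone programming. For circular cones, Newton-type methods are compared numerically in [1]. It is also classical that poor scaling can slow a line search on the residual [6]. We know of no earlier upper or lower bound on the number of smoothing Newton iterations in terms of the aperture.

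We measure the conditioning of (1.1) in its original coordinates. For $\chi\ge2$, let $\mathcal M(\chi)$ consist of the square matrices with
$$\|h\|^2+\|Mh\|^2\le\chi\langle h,Mh\rangle\quad\text{for all }h.\tag{1.3}$$
Every positive definite matrix, symmetric or not, lies in some $\mathcal M(\chi)$. Put
$$g=\max\{\|G\|,\|G^{-1}\|\},\qquad\Gamma=\chi g^2 .$$
For cones of equal aperture and $G=T$, we have $g=\tau:=\max\{\tan\theta,\cot\theta\}$. We prove the following for $M\in\mathcal M(\chi)$. In (ii)–(v), all cones are equal and all blocks of $G$ are equal.

(i) While the smoothing parameter is sufficiently small relative to the residual, the method of [4] halves the residual in $O(\Gamma^2)$ iterations (Theorem 3.3).

(ii) The order $\Gamma^2$ is attained on three cones with admissible inexact steps. For $\chi=2$ the example has $F(x)=x+q$ (Theorem 5.4).

(iii) If $0<\eta<1$ and $\chi\ge7/\eta$, then $\Omega(\Gamma^{2-\eta})$ iterations can be needed with exact steps, on $O(\Gamma^2)$ cones (Theorem 5.4).

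(iv) For a small initial smoothing parameter, (iii) holds for all step sizes in $[0,1]$ that keep the residual within a fixed multiple of its initial value (Theorem 5.2). This covers exact line search on $[0,1]$ and the nonmonotone rules of [10, 16].

(v) In the regime of (i), the worst case is therefore $\Theta(\chi^2\tau^4)$ for $T$. It is $\Theta(\chi^2\tau^2)$ for $T/\sqrt{\tan\theta}$, and no reduction gives a smaller order (Corollary 5.5).

Section 2 collects preliminary facts, and Section 3 proves the upper bound. Section 4 analyzes two scalar models, which Section 5 embeds in circular cones. Section 6 concludes.

Norms are Euclidean or spectral, $\otimes$ is the Kronecker product, $\mathbf 1$ is the vector of ones, and $t_+=\max\{t,0\}$.

## 2 Preliminaries

### 2.1 The Jordan algebra of the SOC

On each block, $x\circ s=(x^Ts,\ x_0\tilde s+s_0\tilde x)=L_xs$, with unit $(1,0)$. The unit $e$ of the product algebra satisfies $\|e\|^2=m$ and $\langle e,x^2\rangle=\|x\|^2$.

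If $x$ has spectral values $\lambda_1,\lambda_2$ on a block, then the symmetric matrix $L_x$ has eigenvalues $\lambda_1$, $\lambda_2$ and, with multiplicity $n-2$, $(\lambda_1+\lambda_2)/2$. The matrix $L_{x^2}$ has the same eigenvectors [8]. Hence
$$L_x^2\preceq L_{x^2}\ \text{ for all }x,\qquad L_{w^2}\preceq2L_w^2\ \text{ for }w\in K.\tag{2.1}$$
For $w\in\mathrm{int}K$ we have $L_w^{-1}K\subseteq K$. Indeed, if $c$ is a spectral vector of $y$ with spectral value $\lambda$, then $\langle w\circ y,c\rangle=\lambda\langle w,c\rangle$ and $\langle w,c\rangle>0$.

We also use two results of Fukushima, Luo and Tseng [9, Proposition 3.4 and Lemma 3.5]. For $w\in\mathrm{int}K$,
$$w^2-x^2\in K\ \Rightarrow\ w\pm x\in K,\tag{2.2}$$
$$w^2-x^2-s^2\in\mathrm{int}K\ \Rightarrow\ L_{w-x},\ L_{w-s}\text{ and }L_{w-x}L_{w-s}\text{ are positive definite}.\tag{2.3}$$

### 2.2 Reductions of a circular cone

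**Lemma 2.1.** *Let $GC_\theta^n=K^n$ and $W=GG^T$. There are orthonormal vectors $c_1,c_2\in\partial K^n$ whose span $\mathcal E$ contains $e$ and is invariant under $W$, such that*
$$\max\{\langle c_1,Wc_1\rangle,\ \langle c_1,W^{-1}c_1\rangle\}\ge g^2/2.$$
*Moreover $g^2\ge\tau$, with equality for $G=T/\sqrt{\tan\theta}$.*

*Proof.* Every automorphism of $K^n$ has the form $cOP$, where $c>0$, $O$ is orthogonal with $Oe=e$, and $P$ is a hyperbolic rotation [8, 12]. Here $P$ acts by $\left(\begin{smallmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{smallmatrix}\right)$ on a plane $\mathcal E_0$ with orthonormal basis $e,e'$, and fixes $\mathcal E_0^\perp$ pointwise. Thus $G=cOPT$.

Let $\sigma_1\ge\sigma_2$ be the singular values of $PT$ on $\mathcal E_0$. Applying $PT$ and $(PT)^{-T}=P^{-1}T^{-1}$ to $e$ and $e'$ gives
$$\sigma_1\ge\max\{\tan\theta,1\},\qquad1/\sigma_2\ge\max\{\cot\theta,1\}.$$
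Since $PT$ is the identity on $\mathcal E_0^\perp$, these are its extreme singular values. Hence $g^2\ge\sigma_1/\sigma_2\ge\tau$.

Take $\mathcal E=O\mathcal E_0$, with basis $O(e\pm e')/\sqrt2$. One of $W,W^{-1}$ has trace at least $g^2$ on $\mathcal E$, so one of its two diagonal entries is at least $g^2/2$. The equality case is immediate. □

### 2.3 The class $\mathcal M(\chi)$

This class contains $I$ and is closed under inversion and orthogonal direct sums. If $M\in\mathcal M(\chi)$ and $0<\alpha\le1$, then $\alpha M\in\mathcal M(\chi/\alpha)$. Applying (1.3) to $G^{-1}h$ gives
$$\tilde M:=G^{-T}MG^{-1}\in\mathcal M(\Gamma).\tag{2.4}$$

Condition (1.3) also yields $\|h-\frac2\chi Mh\|^2\le(1-4/\chi^2)\|h\|^2$. The classical projection iteration $x\mapsto\Pi_{\mathcal C}(x-\frac2\chi F(x))$ [7] therefore contracts to the unique solution of (1.1), at a rate independent of the apertures. Thus the aperture dependence found below is not inherent in the problems.

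We denote the solution of (1.2) by $(x^*,s^*)$ and put $R_*=\|(x^*,s^*)\|+\sqrt m$.

## 3 The Smoothing Newton Method and Its Iteration Bound

Let $\hat\phi(\mu,U,V)=U+V-\sqrt{U^2+V^2+2\mu^2e}$. For $z=(\mu,x,s)$, define
$$\Phi_\mu(x,s)=\begin{pmatrix}\tilde F(x)+\mu x-s\\ \hat\phi(\mu,\,x+\mu s,\,s+\mu x)\end{pmatrix},\qquad H(z)=\begin{pmatrix}\mu\\ \Phi_\mu(x,s)\end{pmatrix},\qquad\Psi=\|H\|^2 .$$
A *Newton run* is a sequence satisfying
$$H(z^k)+H'(z^k)\Delta z^k=(\mu_k^+,0,r^k),\qquad z^{k+1}=z^k+\lambda_k\Delta z^k,\qquad\lambda_k\in[0,1],\tag{3.1}$$
where each $\mu_k^+$ is positive and at most the initial value of $\mu$. The run is *exact* if all errors $r^k$ vanish. For $G=T$, the following is the method of [4].

**Algorithm 3.1.**

**Step 0** Fix $\delta,\varepsilon,\gamma\in(0,1)$, $\sigma\in(0,\frac12)$ and $z^0=(\mu_0,x^0,s^0)$ with $\mu_0>0$. Require $\nu:=1-(\gamma+\varepsilon)\mu_0>0$ and $\gamma\Psi(z^0)<1$.

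**Step 1** Put $\mu_k^+=\gamma\mu_0\min\{1,\Psi(z^k)\}$.

**Step 2** Solve (3.1) with any error satisfying $\|r^k\|\le\varepsilon\mu_0\min\{1,\Psi(z^k)\}$.

**Step 3** Take the largest $\lambda_k\in\{1,\delta,\delta^2,\dots\}$ with $\Psi(z^k+\lambda_k\Delta z^k)\le(1-2\sigma\nu\lambda_k)\Psi(z^k)$. Update by (3.1) and return to Step 1.

Since $\Psi(z^k)$ decreases and $\mu_{k+1}$ lies between $\mu_k^+$ and $\mu_k$, induction gives
$$0<\mu_k^+\le\mu_{k+1}\le\mu_k.\tag{3.2}$$

Parts (i) and (ii) of the next lemma are dimension-free counterparts of the Lipschitz properties in [15] and [3].

**Lemma 3.1.** *For $h=(h_0,h_1,h_2)$ put $|h|_*^2=2mh_0^2+\|h_1\|^2+\|h_2\|^2$. At every $(\mu,U,V)$ with $\mu>0$:*

(i) $\|\hat\phi'h\|\le\sqrt8\,|h|_*$;

(ii) *the second derivative of $\|\hat\phi\|^2$ along $h$ is at most $26|h|_*^2$;*

(iii) *if $h_0=0$, then $\langle h_1,h_2\rangle\le114\,\|\hat\phi'h\|\,|h|_*$.*

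*Proof.* Let $w=\sqrt{U^2+V^2+2\mu^2e}$, and let dots denote derivatives along $h$.

(i) We have $w\circ\dot w=U\circ h_1+V\circ h_2+2\mu h_0e$. Put $p=L_w^{-1}\dot w$. The Cauchy-Schwarz inequality and (2.1) give
$$\|\dot w\|^2=\langle p,w\circ\dot w\rangle\le\big(\|L_Up\|^2+\|L_Vp\|^2+2\mu^2\|p\|^2\big)^{1/2}|h|_*\le\langle p,L_{w^2}p\rangle^{1/2}|h|_*\le\sqrt2\,\|\dot w\|\,|h|_* .$$
Thus $\|\dot w\|\le\sqrt2|h|_*$, and (i) follows from $\hat\phi'h=h_1+h_2-\dot w$.

(ii) Since $2w^2-(U+V)^2=(U-V)^2+4\mu^2e$, (2.2) gives
$$\sqrt2w\pm(U+V)\in K.\tag{3.3}$$
Hence $y=L_w^{-1}\hat\phi$ satisfies $y+3e\in K$ and $e-y\in K$. From $w\circ\ddot w=h_1^2+h_2^2+2h_0^2e-\dot w^2$ we obtain
$$-\langle\hat\phi,\ddot w\rangle=-\langle y,w\circ\ddot w\rangle\le3|h|_*^2+\|\dot w\|^2\le5|h|_*^2 .$$
The second derivative equals $2\|\hat\phi'h\|^2-2\langle\hat\phi,\ddot w\rangle$, which proves (ii).

(iii) Let $Qp=\hat\phi'(0,p,p)$, so that $Q=L_w^{-1}L_{2w-U-V}$. By (i), $\|Q\|\le4$. By (3.3), the eigenvalues of $Q$ are real and at least $2-\sqrt2$. On each block, $Q$ preserves $\mathrm{span}\{e,w,U+V\}$ and is scalar on its orthogonal complement. The span has dimension at most three, and the product of the singular values there equals the determinant. Therefore
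$$\|Q^{-1}\|\le4^2/(2-\sqrt2)^3<80.$$

With $p=Q^{-1}\hat\phi'h$, we have $L_{w-U}(h_1-p)+L_{w-V}(h_2-p)=0$. Write $h_1-p=L_{w-V}p'$. By (2.3),
$$\langle h_1-p,h_2-p\rangle=-\langle p',L_{w-U}L_{w-V}p'\rangle\le0.$$
Thus $\langle h_1,h_2\rangle\le\langle p,h_1+h_2\rangle\le80\sqrt2\,\|\hat\phi'h\|\,|h|_*$. □

In the rest of this section, $C\ge1$ denotes constants depending only on $\max\{1,\mu_0\}$. Lemma 3.1(i) gives
$$\|\partial_\mu\Phi_\mu(x,s)\|\le C(\|(x,s)\|+\sqrt m).\tag{3.4}$$
The next lemma makes the coerciveness theorem of [4] quantitative for our class.

**Lemma 3.2.** *If $M\in\mathcal M(\chi)$ and $0<\mu\le\mu_0$, then for all $(x,s)$,*
$$\|\Phi_\mu'(x,s)^{-1}\|\le C\min\{\Gamma,1/\mu\},\qquad\mu\|(x,s)\|\le C(\|\Phi_\mu(x,s)\|+\mu R_*).$$

*Proof.* Let $\Phi_\mu'(x,s)(\xi,\xi')=p=(p_1,p_2)$, so that $\xi'=\tilde M\xi+\mu\xi-p_1$. Put
$$h_1=(1+\mu^2)\xi+\mu\tilde M\xi,\qquad h_2=\tilde M\xi+2\mu\xi,\qquad D=\|(\xi,\tilde M\xi)\|.$$
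Then $(\xi+\mu\xi',\xi'+\mu\xi)=(h_1,h_2)-(\mu p_1,p_1)$. Hence $\|\hat\phi'(0,h_1,h_2)\|\le C\|p\|$. By (2.4) and Lemma 3.1(iii),
$$(\Gamma^{-1}+\mu)D^2\le\langle h_1,h_2\rangle\le C\|p\|D .$$
Since $\|(\xi,\xi')\|\le CD+\|p\|$, the first bound follows.

By Hadamard's theorem, a $C^1$ map of a Euclidean space into itself with uniformly bounded inverse Jacobian is a diffeomorphism [13, Theorem 5.3.10]. Thus $\Phi_\mu^{-1}$ is $(C/\mu)$-Lipschitz. Integrating (3.4) from $\Phi_0(x^*,s^*)=0$ gives $\|\Phi_\mu(x^*,s^*)\|\le C\mu R_*$, and the second bound follows. □

**Theorem 3.3.** *Let $M\in\mathcal M(\chi)$ and $\Lambda_k=1+\mu_kR_*/\|H(z^k)\|$. Every iteration of Algorithm 3.1 satisfies*
$$\|H(z^{k+1})\|\le\exp\Big(-\frac{\sigma\delta\nu^2}{C\,\Gamma^2\Lambda_k^2}\Big)\|H(z^k)\|.$$

Since $\Lambda_k\le1+R_*$, the residual converges Q-linearly from every starting point. While $\mu_kR_*\le\|H(z^k)\|$, it is halved in $O(\Gamma^2)$ iterations, with a constant depending only on the parameters of the algorithm.

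*Proof.* Omit the index $k$ and put $D=\Gamma\Lambda\|H(z)\|$. We have $|\Delta\mu|\le\mu$ by (3.2), and $\|r\|\le\|H(z)\|$. Lemma 3.2 and (3.4) give
$$\mu(\|(x,s)\|+\sqrt m)\le C\Lambda\|H(z)\|,\qquad\|(\Delta x,\Delta s)\|\le CD.$$

For $\lambda\in[0,1]$, moving to $z+\lambda\Delta z$ changes the argument of $\hat\phi$ by $\lambda h+\lambda^2h'$, where
$$h=(\Delta\mu,\ \Delta x+\mu\Delta s+\Delta\mu\,s,\ \Delta s+\mu\Delta x+\Delta\mu\,x),\qquad h'=(0,\ \Delta\mu\Delta s,\ \Delta\mu\Delta x).$$
Both $|h|_*$ and $|h'|_*$ are at most $CD$, and the smoothing parameter stays positive. The first block of $H$ is linear. The second differs from its linearization by $\lambda^2\Delta\mu\Delta x$. Lemma 3.1(i) and (ii) therefore yield
$$\Psi(z+\lambda\Delta z)\le\Psi(z)+\lambda\Psi'(z)\Delta z+C\lambda^2D^2 .$$

By (3.1) and $\min\{1,\Psi\}\|H\|\le\Psi$, we have $\Psi'(z)\Delta z\le-2\nu\Psi(z)$. So the test in Step 3 holds whenever $\lambda\le\nu/(C\Gamma^2\Lambda^2)$. The accepted step is at least $\delta$ times this number, which proves the theorem. □

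## 4 Scalar Models

Let $f(x,s)=x+s-\sqrt{x^2+s^2}$ on $R^2$. This function is concave and positively homogeneous, and $f(x,s)\le x$. Its supergradients $(a,b)$ satisfy
$$a,b\ge0,\qquad a+b\ge2-\sqrt2,\qquad ax+bs=f(x,s).$$

Given $A\in R^{m\times m}$, $q^0\in R^m$ and $\kappa\ge1$, put $\mathcal A=\{(x,s):s=Ax/\kappa+q^0\}$. A *scalar run* moves in $\mathcal A$ as follows. At $(x^k,s^k)$, choose a supergradient $(a_v,b_v)$ of $f$ in each coordinate $v$, and a *target* $(x^+,s^+)\in\mathcal A$ with
$$a_vx_v^++b_vs_v^+=r_v^k.\tag{4.1}$$
The next iterate is $(1-\lambda_k)(x^k,s^k)+\lambda_k(x^+,s^+)$, where $\lambda_k\in[0,1]$.

Let $E_k(\lambda)$ be the norm of the vector of values of $f$ after a step of size $\lambda$, and let $E_k$ be this norm at $(x^k,s^k)$. In an *exact* run, where $r^k=0$, concavity gives
$$f(x_v^{k+1},s_v^{k+1})\le(1-\lambda_k)f(x_v^k,s_v^k).\tag{4.2}$$

### 4.1 A binary tree

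Our aim is to keep, at every iteration, one coordinate close to zero and moving quickly towards negative values. A long step then creates a negative value of $f$, which persists by (4.2). A tree hands this role from one coordinate to the next while keeping $A$ well conditioned.

Fix $d\ge1$ and $\rho\in(0,1)$. The coordinates are indexed by the empty word $\emptyset$ and the binary words of length at most $d$ that begin with $0$. Thus $m=2^d$. Write
$$x_v=\kappa\rho^{|v|}X_v,\qquad s_v=\rho^{|v|}S_v,\qquad Y_v=X_v-S_v.$$
Define $\mathcal A$ by the following equations, for those children that exist:
$$Y_\emptyset=0,\qquad Y_{v0}=X_v-2^{-|v|-1},\qquad Y_{v1}=2^{-|v|-1}-S_v.\tag{4.3}$$
They determine $s$ recursively as an affine function of $x$. The starting point is
$$X_v=2^{-|v|}\ \text{ for all }v,\qquad S_\emptyset=1,\qquad S_v=0\ \text{ for }v\ne\emptyset .$$

**Lemma 4.1.** *The matrix defined by (4.3) satisfies $A\in\mathcal M(2/(1-\rho^2))$.*

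*Proof.* The entries of $h-Ah$ at $\emptyset$, $v0$ and $v1$ are $0$, $\rho h_v$ and $-\rho(Ah)_v$, respectively. Hence $\|h-Ah\|^2\le\rho^2(\|h\|^2+\|Ah\|^2)$. Expanding the left side gives (1.3). □

For exact runs, (4.1) becomes
$$X_v^+=\omega_vY_v^+,\qquad S_v^+=-(1-\omega_v)Y_v^+,\qquad\omega_v=\frac{b_v}{\kappa a_v+b_v}\in[0,1].\tag{4.4}$$
Induction in (4.3) gives $|Y_v^+|\le1-2^{-|v|}$. In particular, $|x_v|\le\kappa$ at all iterates and targets.

**Theorem 4.2.** *Let $\kappa\ge2d$ and $B\ge1$. Suppose an exact scalar run from the above point satisfies $E_k\le BE_0$ for $k\le N$, and $E_N\le E_0/2$. Then*
$$N\ge2^{-13}\min\{2^d,\ (\kappa\rho^d/B)^2\}.$$

*Proof.* Delete all steps of size zero, and put $\pi_k=\prod_{j<k}(1-\lambda_j)$. Since $X_\emptyset^+=S_\emptyset^+=0$, we have $X_\emptyset^k=S_\emptyset^k=\pi_k$. Thus $E_0=f(\kappa,1)\in(0,1)$ and $E_k\ge\pi_kE_0$. It suffices to bound the first index $N$ with $\pi_N\le\frac12$. Below, $\Delta$ denotes target minus current value.

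*The active path.* Call $v\neq\emptyset$ *open* if $Y_v>0$, *closed* if $Y_v\le0$, and *tied* if $Y_v=0$. The active path begins at the word $0$. It goes from an open node $v$ to $v0$, and from a closed node $v$ to $v1$, until it reaches length $d$. For $k<N$ its first node is open, since $Y_0=\pi_k-\frac12$.

Call a subtree *fresh* if all its variables have their starting values. An empty subtree is fresh. We claim that, for $k<N$, every node $v$ on the active path satisfies:

(a) if $v$ is open, then $S_v=0$;

(b) if $v$ is closed, then $X_v\le0\le S_v$;

(c) if $v$ is open or tied, then the subtree rooted at $v1$ is fresh.

These properties hold initially. Assume them at iteration $k$.

If $X_v>0=S_v$, then $\omega_v=1$, so $\Delta S_v=0$ and $\Delta X_v=\Delta Y_v$. Consequently, in a fresh subtree with root $u$, we have $\Delta X_v=\Delta Y_u$ on the leftmost branch, and no other variable moves. At an open node $v$ of the path, $\Delta Y_{v0}=\Delta Y_v$ and the subtree at $v1$ does not move.

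At a closed node of the path, (4.3) and (4.4) give
$$\Delta Y_{v1}=-\Delta S_v=(1-\omega_v)\Delta Y_v+\frac{f(\kappa X_v,S_v)}{\kappa a_v+b_v}\le(1-\omega_v)\Delta Y_v .$$
If $v$ is not tied, (b) implies $a_v\ge1\ge b_v$, so $\omega_v\le1/(\kappa+1)$. By (c), only open nodes follow a tied node on the path. Since $\Delta Y_0=-\pi_k<-\frac12$, we obtain
$$\Delta Y_v\le-\tfrac12\Big(1-\frac1{\kappa+1}\Big)^d\le-\tfrac14.\tag{4.5}$$
This holds down to and including the tied node, or on the whole path if there is none.

In particular, every closed node of the path has $Y_v^+<0$, and hence $X_v^+\le0\le S_v^+$. After the step it is closed, is not tied, and satisfies (b). Every open node of the path keeps $S_v=0$ and its fresh subtree. If no such node closes, the path is unchanged. Otherwise, the new path turns at the first node $v$ that closes, where $X_v\le0=S_v$, and follows the leftmost branch of the fresh subtree at $v1$. This proves (a)–(c) by induction.

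*A coordinate close to zero.* We show that for each $k<N$ there is a node $v$ with
$$S_v=0,\qquad0\le X_v\le2^{-d},\qquad\Delta X_v\le-\tfrac18.\tag{4.6}$$

Suppose first that the path has a tied node $u$ with $|u|<d$. Then $X_u=S_u=0$. If $\Delta X_u\le-\frac18$, take $v=u$. Otherwise (4.5) gives $\Delta Y_{u1}=-\Delta S_u\le-\frac18$, and we take the leftmost leaf of the fresh subtree at $u1$.

In the remaining case, (4.5) holds on the whole path. Let $v$ be its last open node. Only the inequality $X_v\le2^{-d}$ remains to be checked. Descending the path and using (a), (b) and (4.3) gives $Y_u\le2^{-|u|}$ at every node $u$ of the path. This settles the case $|v|=d$.

If $|v|<d$, all nodes $u$ following $v$ are closed. They satisfy $Y_u\le2^{-d}-2^{-|u|}$. Indeed, this holds at the leaf, and it propagates upwards because
$$Y_{u1}=2^{-|u|-1}+Y_u-X_u\ge2^{-|u|-1}+Y_u .$$
Hence $X_v=Y_{v0}+2^{-|v|-1}\le2^{-d}$, which proves (4.6).

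*Counting the steps.* Put $e_k=(\lambda_k/8-2^{-d})_+$. At the node in (4.6), $f$ is zero before step $k$. If $e_k>0$, then $f\le-\kappa\rho^de_k$ there after the step.

If moreover $k\le N-2$, then by (4.2) and $\pi_{N-1}>\frac12$ this value remains at most $-\kappa\rho^de_k/2$ through iteration $N-1$. In particular, different such steps use different nodes. The bounds $E_{N-1}\le B$ and $E_N\le B$ therefore give
$$\sum_{k<N}e_k^2\le\frac{4B^2+B^2}{(\kappa\rho^d)^2}.$$
By the Cauchy-Schwarz inequality,
$$\tfrac12\le1-\pi_N\le\sum_{k<N}\lambda_k\le8N2^{-d}+\frac{8B\sqrt{5N}}{\kappa\rho^d}.$$
One of the last two terms is at least $\frac14$. Hence $N\ge2^d/32$ or $N\ge(\kappa\rho^d/B)^2/5120$. □

### 4.2 Three coordinates with inexact steps

When errors are allowed, two coordinates can take turns in the role described by (4.6).

**Lemma 4.3.** *Let $m=3$, $A=I$, $q^0=0$, $\delta\in(0,1)$ and $\bar r\in(0,\frac14)$. There is $c=c(\delta,\bar r)>0$ such that, for all large $\kappa$, some scalar run of length $N\ge c\kappa^2$ has the following properties. Its step size is a constant power $\lambda_*$ of $\delta$. Its iterates satisfy $0<x_v\le2\kappa$ and $\frac34\le E_k\le\frac54$. For $k<N$,*
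$$\|r^k\|<2\bar r,\qquad E_{k+1}^2<(1-\lambda_*)E_k^2,\qquad E_k(\lambda)>E_k\ \text{ for }\lambda_*/\delta\le\lambda\le1.$$

*Proof.* Use the variables $y_v=f(\kappa,1)s_v$ for $v=0,1,2$, noting that $\frac12\le f(\kappa,1)\le1$. The value of $f$ in coordinate $v$ is $y_v$ if $y_v\ge0$, and is at most $\kappa y_v$ otherwise. At $y_v>0$, equation (4.1) says $y_v^+=r_v^k$.

Let $\lambda_*$ be the least power of $\delta$ that is at least $3/(\kappa\bar r(1-\sqrt\delta))^2$. For large $\kappa$ we have $\lambda_*<\min\{1-\sqrt\delta,\sqrt\delta/4\}$. Define
$$\overline y=\lambda_*\bar r/\sqrt\delta,\qquad\underline y=(1-\lambda_*)\overline y-\lambda_*\bar r,\qquad r'=\big(\overline y-(1-\lambda_*)\underline y\big)/\lambda_* .$$
Then $0<\underline y<\overline y\le\bar r/4$ and $0<r'\le2\overline y+\bar r\le\frac32\bar r$.

Start from $(1,\overline y,\underline y)$, and alternate the errors $(0,-\bar r,r')$ and $(0,r',-\bar r)$. Their norm is less than $2\bar r$. Each step of size $\lambda_*$ exchanges $y_1$ and $y_2$, and multiplies $y_0$ by $1-\lambda_*$. For $N=\lfloor1/(4\lambda_*)\rfloor$ steps we have $y_0\in[\frac34,1]$, which gives the bounds on $E_k$. The decrease inequality is equivalent to $\overline y^2+\underline y^2<(1-\lambda_*)y_0^2$, which holds.

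Finally, let $\lambda_*/\delta\le\lambda\le1$. Then $\overline y\le\lambda\bar r\sqrt\delta$, so $\overline y^2+\underline y^2\le\lambda$. The coordinate at $\overline y$ moves to a value at most $-\lambda\bar r(1-\sqrt\delta)$. Hence
$$E_k(\lambda)^2\ge y_0^2-2\lambda+\big(\kappa\lambda\bar r(1-\sqrt\delta)\big)^2>y_0^2+\lambda\ge E_k^2.\qquad\Box$$

With these errors and this starting point, $|x_v|\le2\kappa$ holds at all iterates and targets for any step sizes. Indeed, (4.1) gives $|s_v^+|\le|r_v^k|/(2-\sqrt2)$.

## 5 Worst-Case Examples

From now on $\mathcal C=(C_\theta^n)^m$, where $n\ge2$ and $\theta$ are arbitrary. The same reduction $G$ is used on each block. We take $W,c_1,c_2,\mathcal E$ from Lemma 2.1.

### 5.1 Embedding the scalar models

Let $A\in\mathcal M(\chi_0)$ with $\chi_0\le\chi$, and put $\alpha=\chi_0/\chi$. Suppose first that $\kappa_0:=\langle c_1,Wc_1\rangle\ge g^2/2$. Using the unit vector $p=G^Tc_1/\sqrt{\kappa_0}$, define
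$$M=\alpha A\otimes pp^T+I\otimes(I-pp^T)\in\mathcal M(\chi),\qquad\kappa=\frac{\kappa_0}\alpha\ge\frac\Gamma{2\chi_0}.\tag{5.1}$$
Then
$$\tilde M=\kappa^{-1}A\otimes c_1c_1^T+I\otimes(W^{-1}-c_1c_1^T/\kappa_0).$$
Inverting a $2\times2$ matrix shows that, on $\mathcal E$,
$$W^{-1}-c_1c_1^T/\kappa_0=t'(c_2-tc_1)(c_2-tc_1)^T,$$
where $t=\langle c_1,Wc_2\rangle/\kappa_0$ and $t'=\langle c_2,W^{-1}c_2\rangle>0$.

Write $x\in\mathcal E^m$ as $x^{(1)}\otimes c_1+x^{(2)}\otimes c_2$, and similarly for $s$. For $\ell\ge\ell_0:=2\kappa|t|+1$, choose $q$ so that $\tilde F$ preserves $\mathcal E^m$ and $s=\tilde F(x)$ reads
$$s^{(1)}=Ax^{(1)}/\kappa+q^0-ts^{(2)},\qquad s^{(2)}=t'(x^{(2)}-tx^{(1)}-\ell\mathbf 1).\tag{5.2}$$
Let $(\bar x,\bar s)$ have the scalar starting point as its first coordinates. Set $\bar x^{(2)}=t\bar x^{(1)}+\ell\mathbf 1$ and $\bar s^{(2)}=0$. Then $\bar s=\tilde F(\bar x)$. For both models of Section 4, all these coordinates are nonnegative.

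In the other case of Lemma 2.1, put $\kappa_0=\langle c_1,W^{-1}c_1\rangle$ and $p=G^{-1}c_1/\sqrt{\kappa_0}$, and let (5.1) define $M^{-1}$. Since $\tilde M^{-1}=GM^{-1}G^T$, the construction repeats with $W,W^{-1}$ interchanged and $x,s$ interchanged.

**Lemma 5.1.** *Fix either model of Section 4, with its starting point and errors $r^0,\dots,r^{N-1}$. Consider a sequence of Newton runs of length $N$ with errors $r^k\otimes c_1$. Each run has its own $\ell\ge\ell_0$, initial smoothing parameter $\bar\mu$, and starting pair in $\mathcal E^m\times\mathcal E^m$. Suppose that $\bar\mu\ell\to0$, and that the distance from the starting pair to $(\bar x,\bar s)$ tends to zero.*

*Then, along a subsequence, the step sizes and the first coordinates of the iterates and directions converge to those of a scalar run. Moreover, $\|H(z^k+\lambda\Delta z^k)\|\to E_k(\lambda)$ uniformly for $\lambda\in[0,1]$.*

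*Proof.* The space $\mathcal E^m$ is a subalgebra containing $e$, and $H'$ is nonsingular by Lemma 3.2. Hence the runs stay in $R\times\mathcal E^m\times\mathcal E^m$. In each coordinate, $\hat\phi$ is
$$f_\mu(U,V)=U+V-\sqrt{U^2+V^2+\mu^2}.$$

Call a sequence of points with $0<\mu\le\bar\mu$ *regular* if its first coordinates converge to a pair in $\mathcal A$ with all $|x_v|\le2\kappa$, and
$$x^{(2)}-tx^{(1)}-\ell\mathbf 1\to0,\qquad s^{(2)}\to0.$$
The starting points are regular. Along a regular sequence, $\bar\mu\|(x,s)\|\to0$. Thus $U-x$, $V-s$ and the middle block of $H$ tend to zero. In the second coordinates, $\liminf U\ge1$ and $V\to0$, so $f_\mu\to0$ and its gradient in $(U,V)$ tends to $(0,1)$. Consequently $\|H\|$ tends to the norm of the scalar residual.

Suppose the $k$th iterates are regular. Their directions are bounded by Lemma 3.2, (3.4) and $|\Delta\mu|\le\bar\mu$. Pass to a subsequence on which the directions, step sizes and gradients converge. In each first coordinate, the limiting gradient is a supergradient $(a_v,b_v)$ of $f$. The limit of (3.1) is
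$$\Delta s=\tilde M\Delta x,\qquad\Delta s^{(2)}=0,\qquad a_v\Delta x_v^{(1)}+b_v\Delta s_v^{(1)}=r_v^k-f(x_v^{(1)},s_v^{(1)}).$$
By (5.2), $\Delta x^{(2)}=t\Delta x^{(1)}$ and $\Delta s^{(1)}=A\Delta x^{(1)}/\kappa$. The first coordinates therefore make a step of a scalar run, whose target satisfies $|x_v^+|\le2\kappa$.

It follows that $z^k+\lambda\Delta z^k$ is regular for every convergent sequence of values $\lambda\in[0,1]$. This gives the uniform convergence and completes the induction. The second case of the construction is identical, because $f_\mu$ is symmetric in $U$ and $V$. □

### 5.2 Exact steps with arbitrary damping

**Theorem 5.2.** *Let $\eta\in(0,1)$, $\chi\ge7/\eta$ and $B\ge1$. Suppose that $Z:=\eta\Gamma/(14B)\ge16$. There exist a problem (1.1) on at most $Z^2$ cones with $M\in\mathcal M(\chi)$, a pair $(\bar x,\bar s)$, and $\hat\mu>0$ with the following property. If an exact Newton run starts at $(\mu_0,\bar x,\bar s)$ with $0<\mu_0\le\hat\mu$ and satisfies*
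$$\max_{k\le N}\|H(z^k)\|\le B\|H(z^0)\|,\qquad\|H(z^N)\|\le\tfrac12\|H(z^0)\|,$$
*then $N\ge2^{-14}Z^{2-\eta}$.*

*Proof.* Use the tree with $\rho^2=2^{-\eta/2}$ and $d=\lfloor(2-\eta)\log_2Z\rfloor$. By concavity, $1-\rho^2\ge\eta(1-2^{-1/2})\ge2\eta/7$. Lemma 4.1 thus allows $\chi_0=7/\eta$, and (5.1) gives $\kappa\ge BZ\ge2d$. Moreover,
$$Z^{2-\eta}/2\le2^d\le Z^2,\qquad(\kappa\rho^d/B)^2\ge Z^{2-\eta}.$$

Take $\ell=\ell_0$. If no $\hat\mu$ works, there is a sequence of such runs with $\mu_0\to0$ and a common length $N<2^{-14}Z^{2-\eta}$. By Lemma 5.1, a subsequence converges to an exact scalar run with $E_k\le BE_0$ and $E_N\le E_0/2$. This contradicts Theorem 4.2. □

### 5.3 Algorithm 3.1 with fixed parameters

For Algorithm 3.1 itself, $\mu_0$ need not be small. The condition $\gamma\Psi(z^0)<1$ lets a distant starting point force a small $\mu_1$. Fix any $\delta,\sigma,\mu_0,\varepsilon$ allowed in Step 0.

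**Lemma 5.3.** *For either embedded model and each $\ell$, there is a starting pair in $\mathcal E^m\times\mathcal E^m$ such that the following holds as $\ell\to\infty$, uniformly over the admissible $\gamma$. With $r^0=0$, Algorithm 3.1 takes $\lambda_0=1$ for large $\ell$, and*
$$\mu_1\ell\to0,\qquad(x^1,s^1)-(\bar x,\bar s)\to0.$$

*Proof.* Put $x^0=\bar x$. In each of the $2m$ coordinates, choose $s_i^0\ge\bar s_i+\bar x_i/\mu_0$ with
$$a_i\big(\bar x_i+\mu_0(\bar s_i-s_i^0)\big)+b_i\bar s_i=0.\tag{5.3}$$
Here $(a_i,b_i)$ is the gradient of $f_{\mu_0}$ at $(U_i,V_i)=(x_i^0+\mu_0s_i^0,\ s_i^0+\mu_0x_i^0)$. The left side of (5.3) is nonnegative at the lower endpoint. It tends to $-\infty$ as $s_i^0\to\infty$, because $a_i\to1-\mu_0/\sqrt{1+\mu_0^2}>0$. So such a choice exists.

The function $f_\mu(U,V)$ is positively homogeneous in $(\mu,U,V)$. Euler's identity, (5.3) and $\bar s=\tilde F(\bar x)$ give
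$$H(z^0)+H'(z^0)(-\mu_0,\ 0,\ \bar s-s^0)=0 .$$
By Lemma 3.2 and (3.4), the actual direction differs from this one by $O(\mu_0^+D)$. Here $D=\|(x^0,s^0)\|$, which is at least $\ell/2$ for large $\ell$, and the constants are independent of $\ell$ and $\gamma$.

We have $U_i,V_i\ge\min\{1,\mu_0\}(x_i^0+s_i^0)$ and $f_{\mu_0}(U_i,V_i)\ge(2-\sqrt2)\min\{U_i,V_i\}-\mu_0$. Hence $\|H(z^0)\|=\Omega(D)$, and
$$\mu_0^+=\gamma\mu_0<\mu_0/\Psi(z^0)=O(D^{-2}).$$
This proves both limits for the point $z^0+\Delta z^0$. These points are regular in the sense of the proof of Lemma 5.1, so $\|H\|$ stays bounded there. Since $\|H(z^0)\|\to\infty$, the unit step is accepted. □

**Theorem 5.4.** *In each case below there exist a problem (1.1) with $M\in\mathcal M(\chi)$ and a starting point such that, for every admissible $\gamma$, a run of Algorithm 3.1 satisfies*
$$\|H(z^k)\|>\tfrac12\|H(z^1)\|\quad\text{and}\quad\mu_kR_*\le\|H(z^k)\|\qquad(1\le k\le N).\tag{5.4}$$

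(i) *For $\chi\ge2$ and $\Gamma$ sufficiently large, one can take $m=3$ and $N\ge c\,\Gamma^2$, with errors allowed by Step 2. The constant $c>0$ and the threshold for $\Gamma$ depend only on $\delta$ and $\varepsilon\mu_0$. If $\chi=2$, then $M=I$.*

(ii) *For $\eta\in(0,1)$, $\chi\ge7/\eta$ and $Z=\eta\Gamma/14\ge16$, one can take exact steps, $m\le Z^2$ and $N\ge2^{-14}Z^{2-\eta}$.*

*Proof.* Use the starting points of Lemma 5.3 and let $\ell\to\infty$. All later targets $\mu_k^+$ are at most $\gamma\mu_0=\mu_1$. Lemma 5.1 therefore applies to runs beginning at $z^1$, along any sequence of admissible values of $\gamma$.

(i) Embed the model of Lemma 4.3 with $\chi_0=2$ and $\bar r=\varepsilon\mu_0/4$, so that $\kappa\ge\Gamma/4$. From $z^1$, follow the Newton run with the targets of Step 1 and with the errors and step size $\lambda_*$ of that lemma. These data determine the scalar run uniquely, since $f$ is differentiable at its iterates. By Lemma 5.1, all trial values of $\|H\|$ converge to the corresponding $E_k(\lambda)$.

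For large $\ell$ we then have $\Psi(z^k)>\frac12$, so the errors are admissible. Only finitely many trial steps occur. By the strict inequalities in Lemma 4.3 and $2\sigma\nu<1$, Step 3 accepts $\lambda_*$ and rejects every larger power of $\delta$. Thus this is a run of Algorithm 3.1. The first inequality in (5.4) follows from $E_k\ge\frac34>E_0/2$.

(ii) Embed the tree from Theorem 5.2 with $B=1$. The residual of Algorithm 3.1 decreases. If it were halved in fewer than $2^{-14}Z^{2-\eta}$ steps from $z^1$ for arbitrarily large $\ell$, Lemma 5.1 would again contradict Theorem 4.2.

In both cases, $\langle x^*,\tilde F(x^*)\rangle=0$ and (2.4) give $\|x^*\|\le\Gamma\|\tilde F(0)\|$, so $R_*=O(\ell)$. Hence $\mu_kR_*\to0$, whereas $\|H(z^1)\|\to E_0>0$. This proves the second inequality in (5.4). □

To compare the bounds, restrict $\gamma$ so that $\nu\ge(1-\varepsilon\mu_0)/2$. The examples above satisfy this for large $\ell$. Consider stretches of consecutive iterates of Algorithm 3.1 on which $\mu_kR_*\le\|H(z^k)\|$ and the residual stays above half its value at the start of the stretch. Let $\mathcal N(G,\chi)$ be the supremum of their lengths, over all $m$, $M\in\mathcal M(\chi)$, $q$, starting points, and admissible $\gamma$ and errors.

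**Corollary 5.5.** *As $\Gamma\to\infty$, we have $\mathcal N(G,\chi)=\Theta(\chi^2g^4)$, with constants depending only on $\delta,\sigma,\mu_0,\varepsilon$. In particular, as $\tau\to\infty$,*
$$\mathcal N(T,\chi)=\Theta(\chi^2\tau^4),\qquad\min_G\mathcal N(G,\chi)=\Theta(\chi^2\tau^2).$$
*The second order is attained by $G=T/\sqrt{\tan\theta}$.*

*Proof.* Combine Theorem 3.3, where $\Lambda_k\le2$, with Theorem 5.4(i) and Lemma 2.1. □

## 6 Conclusions

For affine strongly monotone problems, and while the smoothing parameter is small relative to the residual, the SOC reformulation costs the method of [4] a factor of order $\tau^4$ in the worst case. Dividing $T$ by $\sqrt{\tan\theta}$ lowers this factor to $\tau^2$, and no linear reduction applied uniformly to the cones does better. Exact linear solves cannot lower either exponent for all values of $\chi$. For small $\mu_0$, neither can any damping rule that keeps the residual within a fixed multiple of its initial value.

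The examples with exact steps use a growing number of cones, and their conditioning grows as the exponent approaches its limit. The sharp exponent for exact steps remains open when either $m$ or $\chi$ is fixed.
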